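# The Price of Unknown Smoothness in Heisenberg-Limited Function Estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Heisenberg limit $N^{-q/(q+1)}$ for estimating a phase function with $N$ particles is reached by probes tailored to its degree of smoothness $q$. We determine what it costs not to know $q$. Without entanglement between different positions, $N$ must be replaced by $N/\log N$. The best entangled probe, a coherent superposition of multiplicative cascades, improves this to $N/\sqrt{\log N}$. One round of classical feedback removes the loss. All three rates are optimal up to constant factors, and they follow from a single law: the costs of different spatial resolutions combine in the $\ell^1$, $\ell^2$ and $\ell^\infty$ norm, respectively. Intersite entanglement and feedback, neither of which improves the rate for known smoothness, thus each give an unbounded advantage for unknown smoothness.

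---

Entanglement lowers the error in measuring a phase with $N$ particles from $N^{-1/2}$ to $N^{-1}$ [1]. When the signal is a function, the attainable error also depends on its regularity. This was first understood for Gaussian signals with a power-law spectrum [2,3]. Kura and Ueda [4] dispensed with the stochastic model and found the Heisenberg limit $N^{-q/(q+1)}$ for functions of smoothness $q$. They attain it with independent clusters of entangled particles, each cluster probing one position.

These protocols take the regularity as given. In Ref. [4] it fixes the number and size of the clusters. For integrated squared error, classical statistics can do without this knowledge at no cost in rate [5,6], because the same data can be smoothed afterwards with any bandwidth. A Heisenberg-limited probe, however, commits to a resolution before it meets the signal. It is therefore natural to ask whether one probe can be Heisenberg limited for all $q$ at once. To our knowledge, this question has not been considered.

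In this Letter, we show that no such probe exists, and we find the exact order of the loss. The optimal probe has number fluctuations on all length scales, and any one scale can be selected for readout after the interaction. Its optimality follows from a square-function inequality for the positions of the particles. We also show that a cheap preliminary measurement identifies the right scale, so that two rounds suffice to recover the Heisenberg limit.

***Setup.*** We use the model of Ref. [4] on a circle of unit length. The gate acts on each particle as $U_\varphi|x;+\rangle=e^{i\varphi(x)}|x;+\rangle$ and $U_\varphi|x;-\rangle=|x;-\rangle$. The error of an estimator $\tilde\varphi$ is

$$\delta^2=\mathbb E\int_0^1[\tilde\varphi(x)-\varphi(x)]_{2\pi}^2\,dx,$$

where $[\cdot]_{2\pi}$ is the distance to $2\pi\mathbb Z$. We write $\|\cdot\|$ for the $L^2$ norm. For $q=m+\sigma$, with integer $m\ge0$ and $0<\sigma\le1$, the class $\mathcal F(q,M)$ consists of the real periodic functions with

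$$\|\varphi^{(m)}(\cdot+h)-\varphi^{(m)}\|\le Mh^\sigma\quad(h>0),\qquad |\varphi|\le\pi/2. \tag{1}$$

An amplitude bound is also assumed in the position-state method of Ref. [4]. We remove it below for $q\le1$.

Ancillas, classical randomness and joint measurements are free. We compare three types of strategy.

* **Local probe.** All $N$ particles pass the gate together. The probe is a mixture of products of clusters. The $+$ particles of each cluster share one position, which may be in superposition. This covers both methods of Ref. [4], and every state that is separable across a set of sites.
* **Entangled probe.** All $N$ particles pass the gate together, in an arbitrary state.
* **Feedback.** The gate is used on $N$ particles in total, with arbitrary operations in between.

Fix $0<q_-<q_+<\infty$. The symbol $\asymp$ denotes equality up to constant factors.

**Theorem 1.** *For fixed $M>0$ and $N\to\infty$,*

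$$\inf_{\rm strategy}\ \sup_{q_-\le q\le q_+}\Big(\frac N\Lambda\Big)^{q/(q+1)}\sup_{\varphi\in\mathcal F(q,M)}\delta\ \asymp\ 1,\qquad
\Lambda=\begin{cases}\log N&\text{(local probe)},\\ \sqrt{\log N}&\text{(entangled probe)},\\ 1&\text{(feedback)}.\end{cases}$$

We prove a more general statement. A *task* $(q,M,\epsilon)$, with $q\in[q_-,q_+]$, is to guarantee $\delta\le\epsilon$ on $\mathcal F(q,M)$. Its *resolution* is $K=(M/\epsilon)^{1/q}$. Its *cost* is $K/\epsilon$, the particle number that the Heisenberg limit assigns to this task alone. Given a family of tasks, let $t_i$ be the supremum of the costs of those in the octave $2^i\le K<2^{i+1}$, with $t_i=0$ if there are none. Put $T=\sup_i t_i$.

**Theorem 2.** *Fix $\eta>0$. Suppose that every task has $K\ge T^\eta$ and $\epsilon\le T^{-\eta}$, and that $T$ is finite and sufficiently large. The least $N$ with which one strategy performs all the tasks satisfies*

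$$N\asymp\begin{cases}\sum_i t_i&\text{(local probe)},\\ \big(\sum_i t_i^2\big)^{1/2}&\text{(entangled probe)},\\ \max_i t_i&\text{(feedback)}.\end{cases}\tag{2}$$

*The constants depend only on $q_\pm$ and $\eta$. Two rounds of local probes attain the last line.*

To deduce Theorem 1, take the tasks with $\epsilon=(M^{1/q}/N_0)^{q/(q+1)}$ for all $q\in[q_-,q_+]$. Each costs $N_0$, and their resolutions $(MN_0)^{1/(q+1)}$ occupy $\asymp\log N_0$ octaves. Equation (2) then gives $N\asymp N_0\Lambda$.

The loss affects most values of $q$. A set of exponents of measure $\mu$ occupies at least a constant times $\mu\log N_0$ octaves. Hence a single probe can stay within a fixed factor of the Heisenberg limit only on a set of $q$ of measure $O(1/\log N)$.

***Estimation methods.*** Let $P_j$ project onto the Fourier modes $|k|\le2^j$, and put $b_j=\|\varphi-P_j\varphi\|$. A *menu* is a set $\mathcal J$ of octaves with precisions $\epsilon_j$ such that

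$$2^j\ge T^\eta,\qquad \epsilon_j\le T^{-\eta},\qquad N_j:=2^j/\epsilon_j\le T. \tag{3}$$

In particular, $|\mathcal J|=O(\log T)$ and $\epsilon_j\ge1/T$. We say that a probe *serves* octave $j$ if some measurement on its output gives

$$\delta^2\le C(\epsilon_j^2+b_j^2)\quad\text{for all }|\varphi|\le\pi/2. \tag{4}$$

The measurement may depend on $j$. Here and below, $C$ is a constant that may change from line to line, and $T$ is large. The octave is chosen by a separate pilot probe.

**Lemma 1.** *A local probe with $O(\max_j N_j/\log T)$ particles yields $\hat\jmath\in\mathcal J$ such that, for all $|\varphi|\le\pi/2$,*

$$\mathbb E\big(\epsilon_{\hat\jmath}^2+b_{\hat\jmath}^2\big)\le C\min_{j\in\mathcal J}\Big(\epsilon_j^2+\sum_{l\ge j}b_l^2\Big). \tag{5}$$

The pilot is cheap because estimating the norm of a long vector is easier than estimating the vector. The proof is in Sec. II of the Supplemental Material (SM).

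If the pilot accompanies a probe that serves every octave, we measure the pilot first and then read out octave $\hat\jmath$. The resulting $\delta^2$ is bounded by a constant times the right-hand side of Eq. (5). Section IV of the SM converts a family of tasks into a menu for which this bound suffices. It remains to serve a menu with few particles.

***Position-state method.*** With $n$ particles at $x$ in a sine state, a covariant measurement returns $\varphi(x)+\xi$ modulo $2\pi$. The noise $\xi\in[-\pi,\pi]$ is symmetric, its law is independent of $\varphi$, and $\mathbb E\xi^2\le C/n^2$ [7]. Represent the outcome by $Y\in[-\pi,\pi)$. Since $Y=\varphi(x)+\xi$ unless $|\xi|\ge\pi/2$,

$$\mathbb E|Y-\varphi(x)|^2\le C/n^2,\qquad |\mathbb EY-\varphi(x)|\le C/n^2. \tag{6}$$

Take $2^{j+1}+1$ equally spaced sites with a uniformly random offset. Let $S_j\varphi$ be the trigonometric polynomial of degree $2^j$ that interpolates $\varphi$ there. The map $S_j$ fixes $P_j\varphi$, and $\|S_jf\|^2$ is the mean square of the samples of $f$. Therefore

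$$\mathbb E\|S_j\varphi-\varphi\|^2=2b_j^2. \tag{7}$$

Interpolating readings with $n=\lceil1/\epsilon_j\rceil$ thus serves octave $j$ with $O(N_j)$ particles.

Sending all of these probes uses $O(\sum_jN_j)$ particles. Sending only the probe for $\hat\jmath$, in a second round, uses $O(\max_jN_j)$. These are the first and last upper bounds in Eq. (2).

***Cascade-state method.*** We now let all octaves share the same particles. Put

$$A=\Big(\sum_jN_j^2\Big)^{1/2},\qquad \gamma_j=\frac{N_j}{2A},\qquad\text{so that}\quad\sum_j\gamma_j^2=\frac14 .$$

Let $\mathcal D_j$ be the set of dyadic cells of length $2^{-j-s}$, where $s$ is an absolute constant chosen in the SM. Let $I_j(x)\in\mathcal D_j$ be the cell containing $x$. To each cell $I\in\mathcal D_j$, $j\in\mathcal J$, attach an ancilla with coordinate $a_I\in[-1,1]$. The *cascade state* is

$$|\Xi_\lambda\rangle=\int\prod_I\cos\Big(\frac{\pi a_I}2\Big)da_I\;|a\rangle\otimes\big|\sqrt{\lambda w_a}\big\rangle,\qquad w_a(x)=\prod_{j\in\mathcal J}\big(1+\gamma_ja_{I_j(x)}\big). \tag{8}$$

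Here $|\sqrt{\lambda w_a}\rangle$ is the coherent state of $+$ particles with amplitude $\sqrt{\lambda w_a(x)}$. The mean particle number is $\lambda$, and $w_a$ is a multiplicative cascade in the sense of Mandelbrot [8].

Each factor makes the particle number in a cell $I\in\mathcal D_j$ fluctuate by about $\gamma_j\lambda|I|$, which allows a phase resolution of the inverse of this amount. The factors at the other scales alter the intensity only by a factor of order one, because their variances add up to a constant. This is the origin of the $\ell^2$ norm. The precise statement is as follows.

**Lemma 2.** *For every $j\in\mathcal J$ and every known real function $g$, a measurement on $U_\varphi|\Xi_\lambda\rangle$ yields $\hat\varphi$ with*

$$\mathbb E\int_0^1[\hat\varphi-\varphi]_{2\pi}^2\,dx\le C\Big[\Big(\frac{2^{j+s}}{\gamma_j\lambda}\Big)^2+\sum_{I\in\mathcal D_j}\min_{\theta\in\mathbb R}\int_I[\varphi-g-\theta]_{2\pi}^2\,dx\Big]. \tag{9}$$

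*The constant $C$ is absolute, and in particular independent of $s$.*

For $\lambda=A$, the first term is $O(\epsilon_j^2)$, whichever $j$ is chosen. The second is the error of a piecewise constant approximation. We reduce it to $O(\epsilon_j^2+b_j^2)$ by using copies with $\lambda=A,A/2,A/4,\dots$. They all pass the gate together and are read from the smallest to the largest, each supplying $g$ for the next.

Section I of the SM proves Lemma 2 and shows that these copies, truncated to at most $12A$ particles in total, serve every octave. This is the middle upper bound in Eq. (2).

***Optimality for feedback and local probes.*** All three lower bounds start from Assouad's hypercube argument [9]. Fix a nonzero smooth function $\psi$, compactly supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Let $\psi_I$ be its translate and dilate to a dyadic interval $I$, with the height unchanged. Consider

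$$\varphi_\omega=\alpha_j\sum_{|I|=2^{-j}}\omega_I\psi_I,\qquad\omega_I\in\{0,1\},\qquad \alpha_j=6\epsilon/\|\psi\|\le\pi/2, \tag{10}$$

and suppose that $\delta\le\epsilon$ on all these functions. Put $\tau_j=2^j/\alpha_j$. Section IV of the SM shows that a strategy performing the given tasks satisfies this assumption with $\tau_{i-d}\ge t_i/C$ for each occupied octave $i$, where $d$ is a constant. It therefore suffices to bound $N$ from below by the three norms of $(\tau_j)$.

Reveal the classical randomness to the measurement and purify everything else. Let $F_I$ be the squared overlap of the output states for two strings $\omega,\omega'$ that differ only at $I$, averaged over $\omega$ and the classical randomness.

Given the other bits, guess $\omega_I$ by taking the hypothesis closer to $\tilde\varphi$ on $I$. A wrong guess implies a squared error of at least $\alpha_j^2\|\psi\|^2|I|/4$ on $I$. By Helstrom's bound [10], it has probability at least $F_I/4$. Hence $\epsilon^2\ge\frac1{16}\alpha_j^2\|\psi\|^2\sum_I|I|F_I$, which gives

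$$\sum_{|I|=2^{-j}}|I|\,(1-F_I)\ge\frac12. \tag{11}$$

For feedback we use the standard adversary argument [11]. Let $\Pi_I$ project the particle entering the gate onto the state $+$ inside $I$. One use of the gate changes $\langle\Psi_\omega|\Psi_{\omega'}\rangle$ by at most

$$\alpha_j\|\Pi_I\Psi_\omega\|\,\|\Pi_I\Psi_{\omega'}\|\le\tfrac12\alpha_j\big(\|\Pi_I\Psi_\omega\|^2+\|\Pi_I\Psi_{\omega'}\|^2\big).$$

Averaged over $\omega$ and summed over $I$, this is at most $\alpha_j$. Since $1-|z|^2\le2|1-z|$, we obtain $\sum_I(1-F_I)\le2N\alpha_j$. Equation (11) now gives $N\ge\tau_j/4$ for each $j$.

For a single probe, let $\nu$ be the random point measure obtained by measuring the positions of its $+$ particles. The gate is diagonal in these positions, so the overlap is $\mathbb Ee^{i\alpha_j\nu(\psi_I)}$, where $\nu(\psi_I)=\int\psi_I\,d\nu$. From $1-|z|^2\le2(1-\operatorname{Re}z)$ we get

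$$1-F_I\le\mathbb E\min\{4,\alpha_j^2\nu(\psi_I)^2\}. \tag{12}$$

For a local probe, the overlap factorizes over clusters, so $1-F_I$ is at most the sum of the bounds (12) for the individual clusters. A cluster $c$ puts all of its $n_c$ particles in state $+$ into one cell. Equation (11) therefore implies

$$\tau_j\le2\,\mathbb E\sum_c\min\{4/\alpha_j,\ \alpha_jn_c^2\}. \tag{13}$$

Group the octaves by the integer $l$ with $2^{-l-1}<\alpha_j\le2^{-l}$. The sum of $\tau_j$ over a group is at most four times the term with the largest $j$. Apply Eq. (13) to that term, and use

$$\sum_{l\in\mathbb Z}\min\{2^{l+3},2^{-l}n^2\}\le12n .$$

The result is $\sum_j\tau_j\le96N$.

Short-range entanglement does not escape this bound. A cluster of diameter at most $\ell$ meets at most two cells of length $2^{-j}\ge\ell$, so the same proof gives $\sum_{2^{-j}\ge\ell}\tau_j\le192N$.

***Optimality of the square root.*** For an arbitrary probe, the particles can contribute to all scales at once. The following deterministic inequality limits how much they can contribute.

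**Lemma 3.** *Let $\nu$ be a sum of $n$ unit point masses, and let $\tau=(\sum_j\tau_j^2)^{1/2}$. Then*

$$\sum_j\sum_{|I|=2^{-j}}|I|\,\min\Big\{4\tau_j^2,\frac{\nu(\psi_I)^2}{|I|^2}\Big\}\le C\tau n, \tag{14}$$

*where $C$ depends only on $\psi$.*

This is a form of the weak-type $(1,1)$ inequality for square functions [12,13]. Section III of the SM gives a direct proof.

Insert Eq. (12) into Eq. (11), multiply by $\tau_j^2$, and sum over $j$. Since $\tau_j\alpha_j=1/|I|$, the expectation of the left-hand side of Eq. (14) is at least $\tau^2/2$. Hence $N\ge\tau/2C$, which completes the proof of Theorem 2.

***Extension to large phases.*** For $q_+\le1$, both theorems hold without the amplitude bound in Eq. (1). The lower bounds only become easier on a larger class. For the upper bounds, one works with $e^{i\varphi}$ and replaces Fourier truncation by cell averages, as described in Sec. V of the SM. A single copy of the cascade state then serves every octave.

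***Comparison with sensor networks.*** For estimating many local phases, correlations between sensors bring little or no gain [14]. The optimal joint measurement improves on separate ones by a constant factor [15]. Growing advantages are known when the targets are prescribed global functions of the phases [16,17]. Observables chosen after sensing have also been studied, for time-dependent signals [18]. In our problem the target is the entire field and the loss is local. The advantage of intersite entanglement arises solely from uncertainty about the resolution.

Feedback does not help in covariant phase estimation [19], or in noiseless local multifunction estimation [17]. Theorem 1 is consistent with these results, since a smoothness class is not invariant under arbitrary phase shifts and our error is a worst case over the class. Even though all the generators commute, two rounds of local probes outperform every single-round probe by a factor of order $\sqrt{\log N}$ in particle number.

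***Conclusion and outlook.*** We have determined, up to constants, the number of particles needed to meet a family of accuracy requirements on smoothness classes simultaneously. Costs at different resolutions add for local probes, add in quadrature for entangled probes, and reduce to their maximum under feedback. Unknown smoothness accordingly costs a factor of $\log N$, $\sqrt{\log N}$ or $1$.

Our analysis is noiseless and leaves the prefactors undetermined. For $q>1$, the upper bounds use the amplitude bound. The cascade state must also be stored until the pilot has been measured. It would be interesting to know whether the square root survives without this quantum memory, and whether squeezed light alone can attain it.

---

# Supplemental Material

## I. Cascade-state method

### A. Proof of Lemma 2

Put $f=\varphi-g$. Apply the known gate $U_{-g}$, and measure the coordinates of all ancillas except those of $\mathcal D_j$. The outcomes are independent with density $\cos^2(\pi a/2)$, whatever $\varphi$ is. They determine

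$$v(x)=\prod_{l\in\mathcal J\setminus\{j\}}\big(1+\gamma_la_{I_l(x)}\big).$$

Since $\mathbb Ea=0$ and $\gamma_l\le1/2$, we have $\mathbb E(1+\gamma_la)^{\pm2}\le1+C\gamma_l^2$. Hence $\mathbb Ev(x)^{\pm2}\le C$.

Fix $I\in\mathcal D_j$. Let $\bar v$ be the mean of $v$ on $I$, and let $\chi=\sqrt{v/(|I|\bar v)}$, a unit vector in $L^2(I)$. The Jensen and Cauchy–Schwarz inequalities give

$$\mathbb E\bar v^{-2}\le C,\qquad\mathbb E\chi(x)^2\le C/|I|. \tag{S1}$$

Given $v$, the remaining state is a product over the cells of $\mathcal D_j$. Let $p_\mu$ be the Poisson distribution with mean $\mu$, and put $\mu(a)=\lambda|I|\bar v(1+\gamma_ja)$. The factor belonging to $I$ is

$$\int_{-1}^1 da\,\cos\Big(\frac{\pi a}2\Big)|a\rangle\otimes\sum_{n\ge0}\sqrt{p_{\mu(a)}(n)}\,(e^{if}\chi)^{\otimes n}.$$

The essential point is that $a$ affects the particle number but not the mode $\chi$. In the $n$-particle sector, the ancilla is therefore in a known pure state, and a unitary controlled by $n$ resets it. This leaves

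$$\Phi=\sum_{n\ge0}\sqrt{\bar p(n)}\,(e^{if}\chi)^{\otimes n},\qquad\bar p(n)=\int\rho(\mu)p_\mu(n)\,d\mu,$$

where $\rho$ is the density of $\mu(a)$.

Set $\bar p(-1)=0$. We have $\partial_\mu p_\mu(n)=p_\mu(n-1)-p_\mu(n)$, and $\rho$ vanishes at the ends of its support. Integration by parts gives $\bar p(n)-\bar p(n-1)=\int\rho'(\mu)p_\mu(n)\,d\mu$. By Cauchy–Schwarz,

$$H^2:=\sum_{n\ge0}\Big(\sqrt{\bar p(n)}-\sqrt{\bar p(n-1)}\Big)^2\le\sum_{n\ge0}\frac{(\bar p(n)-\bar p(n-1))^2}{\bar p(n)}\le\int\frac{\rho'^2}{\rho}\,d\mu=\frac{\pi^2}{(\gamma_j\lambda|I|\bar v)^2}. \tag{S2}$$

Regard $\Phi$ as a vector in the unsymmetrized space $\bigoplus_nL^2(I)^{\otimes n}$. Let $V$ be the isometry that appends one tensor factor $\chi$. It does not depend on $\varphi$. Extend $V$ to a unitary on a larger space, measure that unitary, and call the outcome $e^{-i\vartheta_I}$. For every real $\theta$,

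$$\mathbb E\big[|e^{-i\vartheta_I}-e^{-i\theta}|^2\,\big|\,v\big]=\|(V-e^{-i\theta})\Phi\|^2 .$$

For $n\ge1$, the $n$-particle component of $(V-e^{-i\theta})\Phi$ is

$$(e^{if}\chi)^{\otimes(n-1)}\otimes\Big(\sqrt{\bar p(n-1)}\,\chi-\sqrt{\bar p(n)}\,e^{i(f-\theta)}\chi\Big),$$

and the vacuum component has squared norm $\bar p(0)$. Consequently,

$$\|(V-e^{-i\theta})\Phi\|^2\le2H^2+2\int_I|1-e^{i(f-\theta)}|^2\chi^2\,dx .$$

Average over $v$ using Eqs. (S1) and (S2). Since chordal and periodic distances are comparable,

$$\mathbb E[\vartheta_I-\theta]_{2\pi}^2\le\frac{C}{(\gamma_j\lambda|I|)^2}+\frac C{|I|}\int_I[f-\theta]_{2\pi}^2\,dx .$$

Set $\hat\varphi=g+\vartheta_I$ on $I$. Choose the minimizing $\theta$, apply the triangle inequality, and sum over the cells. This proves Eq. (9). ∎

### B. Successive refinement

We use geometrically growing budgets, as in iterative phase estimation [20]. Let $k_0=\lceil\log_2T\rceil$, and take the probe

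$$\bigotimes_{k=0}^{k_0}|\Xi_{\lambda_k}\rangle,\qquad\lambda_k=2^{-k}A .$$

To serve octave $j$, start from $g_{k_0+1}=0$ and perform the following steps for $k=k_0,\dots,0$.

1. Apply Lemma 2 to copy $k$ with $g=g_{k+1}$.
2. Replace each value of $\hat\varphi$ by the nearest point of the arc $[-\pi/2,\pi/2]$, and call the result $\check\varphi$.
3. Set $g_k=P_j\check\varphi$.

The true phase lies on the arc, where periodic and ordinary distances agree. Hence $|\check\varphi-\varphi|\le2[\hat\varphi-\varphi]_{2\pi}$.

Put $e_k=P_j\varphi-g_k$, a trigonometric polynomial of degree $2^j$. Then $\|e_k\|\le\|\varphi-\check\varphi\|$, and $\varphi-g_{k+1}=(1-P_j)\varphi+e_{k+1}$. The Poincaré inequality on the cells and Parseval's identity show that the distance from $\varphi-g_{k+1}$ to the functions constant on the cells of $\mathcal D_j$ is at most

$$b_j+\frac{2^{-j-s}}{\pi}\|e_{k+1}'\|\le b_j+2^{1-s}\|e_{k+1}\| .$$

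Also, $2^{j+s}/(\gamma_j\lambda_k)=2^{s+k+1}\epsilon_j$. Equation (9) thus gives

$$\mathbb E\|e_k\|^2\le C_0\big(4^{s+k}\epsilon_j^2+b_j^2+4^{-s}\,\mathbb E\|e_{k+1}\|^2\big),$$

with an absolute constant $C_0$. Fix $s$ so that $C_04^{-s}\le1/8$. Iteration yields

$$\mathbb E\|e_0\|^2\le8^{-k_0-1}\frac{\pi^2}4+C\sum_{k\ge0}8^{-k}\big(4^k\epsilon_j^2+b_j^2\big)\le C(\epsilon_j^2+b_j^2),$$

where we used $\epsilon_j\ge1/T$. Since $\|g_0-\varphi\|^2=\|e_0\|^2+b_j^2$, the estimator $g_0$ satisfies Eq. (4).

### C. Truncation of the particle number

Given all ancilla coordinates, the total particle number is Poisson with mean $\sum_k\lambda_kW_k$, where $W_k=\int w_a\,dx$ for copy $k$. Splitting the integral over the coarsest cells expresses $W_k$ as an average of at least $T^\eta$ independent variables. These have mean one and take values in $[0,B]$, with

$$B=\prod_j(1+\gamma_j)\le e^{\sqrt{|\mathcal J|}/2}=T^{o(1)} .$$

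Hoeffding's inequality gives $\Pr(W_k>2)\le\exp(-2T^\eta/B^2)$.

If every $W_k\le2$, the Poisson mean is at most $4A$. The particle number then exceeds $12A$ with probability at most $e^{-5A}$. As $A\ge T^\eta$, the overall probability of exceeding $12A$ is below $T^{-4}$ for large $T$.

Projecting onto at most $12A$ particles and normalizing therefore moves the state by at most $T^{-2}$ in trace distance. It changes $\delta^2$ by at most $\pi^2T^{-2}\le\pi^2\epsilon_j^2$. Padding with particles in the state $-$ gives a probe with a fixed particle number.

## II. Choice of the resolution

We prove Lemma 1 by combining Lepski's selection rule [6] with split-sample estimation of a quadratic functional [21].

If $j<l$ and $\epsilon_l\le\epsilon_j$, delete $j$ from the menu. This does not change the right-hand side of Eq. (5), so we may assume that $\epsilon_j$ increases with $j$.

Put $\kappa=(\log T)^3$, and let $R$ be an odd integer of order $\log T$. For each $l\in\mathcal J$, draw a random grid of $G=2^{l+1}+1$ sites as in Eq. (7). Measure each site $2R$ times, with $\lceil1/(\kappa\epsilon_l)\rceil$ particles each time. The total number of particles is

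$$O\big(|\mathcal J|R\max_lN_l/\kappa\big)=O\big(\max_lN_l/\log T\big).$$

Condition on the grids, and give $\mathbb R^G$ the inner product $G^{-1}\sum_iy_iy_i'$, with norm $|\cdot|$. Let $y$ be the vector of true values on grid $l$. For $j<l$, there is an orthogonal projection $\Pi$ on $\mathbb R^G$ such that

$$|\Pi y|=\|(1-P_j)S_l\varphi\|=:\beta_{jl}.$$

Writing $z_l=\|S_l\varphi-\varphi\|$, we have $|\beta_{jl}-b_j|\le z_l$.

Take two independent vectors of readings $Y,Y'$. By Eq. (6), their coordinates are independent with variances at most $\varsigma^2=C\kappa^2\epsilon_l^2$. Their common mean $\bar y$ satisfies $|\bar y-y|\le C\kappa^2\epsilon_l^2=o(\epsilon_l)$. The statistic $Q=\langle\Pi Y,Y'\rangle$ has

$$\mathbb EQ=|\Pi\bar y|^2,\qquad\operatorname{Var}Q\le\frac{2\varsigma^2|\Pi\bar y|^2+\varsigma^4}G=o\big(\epsilon_l^2|\Pi\bar y|^2+\epsilon_l^4\big).$$

The last step uses $G\ge T^\eta$. By Chebyshev's inequality, $Q>4\epsilon_l^2$ has probability at most $1/4$ if $\beta_{jl}\le\epsilon_l$, and at least $3/4$ if $\beta_{jl}\ge3\epsilon_l$.

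Call the pair $(j,l)$ *flagged* if $Q>4\epsilon_l^2$ for a majority of the $R$ independent pairs $Y,Y'$. There are $O(\log^2T)$ pairs $(j,l)$. With a suitable constant in $R$, Hoeffding's inequality shows that, except with probability $T^{-2}$,

* every flagged pair has $\beta_{jl}>\epsilon_l$, and
* every unflagged pair has $\beta_{jl}<3\epsilon_l$.

Let $\hat\jmath$ be the smallest $j\in\mathcal J$ for which no pair $(j,l)$ with $l>j$ is flagged. The largest element of $\mathcal J$ always qualifies.

Fix any $j\in\mathcal J$, put $z=\max_{l\in\mathcal J,\,l\ge j}z_l$, and suppose that the two implications above hold.

* If $\hat\jmath<j$, then $\epsilon_{\hat\jmath}\le\epsilon_j$. The pair $(\hat\jmath,j)$ is unflagged, so $b_{\hat\jmath}\le3\epsilon_j+z$.
* If $\hat\jmath>j$, then $b_{\hat\jmath}\le b_j$. The predecessor $j'\ge j$ of $\hat\jmath$ in $\mathcal J$ has a flagged pair $(j',l)$ with $l\ge\hat\jmath$. Hence $\epsilon_{\hat\jmath}\le\epsilon_l<\beta_{j'l}\le b_j+z$.

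In these cases, and trivially if $\hat\jmath=j$, we have $\epsilon_{\hat\jmath}^2+b_{\hat\jmath}^2\le C(\epsilon_j^2+b_j^2+z^2)$. Equation (7) gives $\mathbb Ez^2\le2\sum_{l\ge j}b_l^2$. The exceptional event contributes $O(T^{-2})=O(\epsilon_j^2)$. This proves Eq. (5). ∎

## III. Square-function inequality

We prove Lemma 3 by a Calderón–Zygmund decomposition [12]. The $\sqrt{\log}$ law, with a product of small modulations on one side and an $L^1$ estimate on the other, has an analogue in Halász's discrepancy bound [22].

The left-hand side of Eq. (14) is at most $4\tau^2$, so we may assume $n<\tau$. Let $Q$ run over the maximal dyadic intervals with $\nu(Q)>\tau|Q|$. These intervals are disjoint and contain all the point masses. By maximality, $\nu(Q)\le2\tau|Q|$. Put $g=\sum_Q\nu(Q)|Q|^{-1}\mathbf 1_Q$. Then

$$\sum_Q|Q|\le n/\tau,\qquad\|g\|^2\le2\tau n .$$

The intervals $I$ contained in some $Q$ contribute at most $4\tau^2\sum_Q|Q|\le4\tau n$ to Eq. (14).

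For any other $I$, every $Q$ that meets $I$ is strictly contained in it. Write $\nu(\psi_I)=\langle g,\psi_I\rangle+r_I$. Since $\nu$ and $g$ have the same mass on each $Q$,

$$|r_I|\le\|\psi'\|_\infty\sum_{Q\subsetneq I}\nu(Q)\frac{|Q|}{|I|},\qquad\text{and hence}\qquad\sum_I|r_I|\le\|\psi'\|_\infty\,n .$$

Bounding a minimum by the geometric mean gives

$$|I|\min\Big\{4\tau_j^2,\frac{\nu(\psi_I)^2}{|I|^2}\Big\}\le\frac{2\langle g,\psi_I\rangle^2}{|I|}+3\tau|r_I| .$$

It remains to show that $\sum_I\langle g,\psi_I\rangle^2/|I|\le C\|g\|^2$.

Because $\psi_I$ has mean zero and is supported in $I$, it expands in the normalized Haar functions $h_{I'}$ with $I'\subseteq I$. Its coefficients obey $|\langle\psi_I,h_{I'}\rangle|\le\|\psi'\|_\infty|I'|^{3/2}/|I|$. Cauchy–Schwarz over the $2^k$ subintervals at depth $k$ gives

$$\frac{|\langle g,\psi_I\rangle|}{|I|^{1/2}}\le\|\psi'\|_\infty\sum_{k\ge0}2^{-k}\Bigg(\sum_{I'\subseteq I,\ |I'|=2^{-k}|I|}\langle g,h_{I'}\rangle^2\Bigg)^{1/2}.$$

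For fixed $k$, each $I'$ occurs for at most one $I$. The inequalities of Minkowski and Bessel therefore bound the $\ell^2$ norm over $I$ by $2\|\psi'\|_\infty\|g\|$. Adding the three contributions proves Eq. (14). ∎

## IV. From tasks to octaves

### A. Upper bounds

For $|k|>2^j$, the average of $|e^{2\pi ikh}-1|^2$ over $0<h<2^{-j}$ is at least $2-1/\pi>1$. Averaging the square of Eq. (1) over these $h$ and using Parseval's identity gives

$$b_j\le M2^{-jq}\qquad\text{for }\varphi\in\mathcal F(q,M).$$

For each occupied octave $i$, put $j=i+d$ on the menu, with $\epsilon_j=2^{i-d}/t_i$. Then $N_j=4^dt_i$. For large $T$, Eq. (3) holds with $4^dT$ and $\eta/2$ in place of $T$ and $\eta$.

A task in octave $i$ has $\epsilon\ge2^d\epsilon_j$ and $M\le\epsilon\,2^{(i+1)q}$. On its class, Eqs. (4) and (5) give

$$\delta^2\le C\epsilon^2\Big(4^{-d}+\frac{4^{-(d-1)q_-}}{1-4^{-q_-}}\Big).$$

This is at most $\epsilon^2$ once $d$ is a sufficiently large constant.

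### B. Lower bounds

The bumps in Eq. (10) have disjoint supports. For $q=m+\sigma\le q_+$, it follows that

$$\|\varphi_\omega^{(m)}(\cdot+h)-\varphi_\omega^{(m)}\|_\infty\le C\alpha_j2^{jm}\min\{1,2^jh\}\le C\alpha_j2^{jq}h^\sigma,$$

where $C$ depends only on $\psi$ and $q_+$.

In each occupied octave $i$, choose a task with $K/\epsilon\ge t_i/2$. Use Eq. (10) with this $\epsilon$ and $j=i-d$. Since $\epsilon\,2^{jq}\le2^{-dq_-}M$, a sufficiently large constant $d$ puts every $\varphi_\omega$ in $\mathcal F(q,M)$. For large $T$, we also have $j\ge0$ and $\alpha_j\le\pi/2$. Finally,

$$\tau_j=\frac{2^j\|\psi\|}{6\epsilon}\ge\frac{2^{-d}\|\psi\|}{24}\,t_i ,$$

as required in the main text.

## V. Large phases

Let $q_+\le1$ and drop the amplitude bound. The function $u=e^{i\varphi}$ satisfies $\|u(\cdot+h)-u\|\le Mh^q$. Make the following replacements.

* $P_j$ averages over the dyadic cells of length $2^{-j}$, and $b_j=\|u-P_ju\|$.
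* $S_ju$ equals, on each such cell, the value of $u$ at a uniformly random point of the cell.
* A reading is $Y=e^{i(\varphi(x)+\xi)}$.

Then

$$b_j^2\le2^j\int_0^{2^{-j}}\|u(\cdot+h)-u\|^2\,dh\le M^24^{-jq},$$

and Eqs. (6) and (7) hold with $u$ in place of $\varphi$. Section II applies with $G=2^l$ and the real part of the inner product on $\mathbb C^G$. Taking the phase of the reading as the estimate on each cell gives Eq. (4) for the position-state method.

For the cascade, use Lemma 2 with $g=0$, $s=0$ and $\lambda=A$. If $\bar u$ is the mean of $u$ on $I$, then

$$\min_\theta\int_I|u-e^{i\theta}|^2\,dx=2|I|(1-|\bar u|)\le2\int_I|u-\bar u|^2\,dx .$$

Equation (9) therefore implies Eq. (4) directly. The truncation and the reduction in Sec. IV are unchanged.
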